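# Tight Server–Agent Trade-offs for Fault-Tolerant Federated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated policy gradient method FedPG-BR, $K$ agents report on-policy gradient estimates, an $\alpha$-fraction of them may be Byzantine, and a trusted server performs all variance reduction on trajectories of its own. We determine, up to logarithmic factors, the best sample complexity that this architecture permits. Let $\kappa=1/K+\alpha^2+\epsilon$. The optimal number of trajectories per participant for reaching $\mathbb E\|\nabla J\|^2\le\epsilon$ is I) $\kappa^{1/2}\epsilon^{-3/2}$ if the server uses each trajectory once, as in FedPG-BR, II) $\min\{\epsilon^{-1},\kappa^{2/3}\epsilon^{-4/3}\}$ if it may replay its trajectories polynomially often, and III) $\kappa^{1/2}\epsilon^{-1}$ if it is unrestricted. The lower bounds hold for one-step MDPs with two actions and polylogarithmically many parameters, under all the assumptions of FedPG-BR. The first upper bound is dimension-free, and the other two carry a factor of the dimension. In each case we obtain the trade-off between the server's and the agents' samples.

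## 1 Introduction

*Federated reinforcement learning* (FRL) lets parties that face the same control task divide the cost of sampling while keeping their trajectories private. Fan et al. [1] gave FRL a convergence guarantee that survives faults. With $K$ agents, of which an $\alpha$-fraction may be Byzantine in each round, their algorithm FedPG-BR reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ after

$$O\big((K^{-2/3}+\alpha^{4/3})\,\epsilon^{-5/3}\big)\tag{1}$$

trajectories per agent. Its division of labor is distinctive. An agent only runs the broadcast policy and returns a gradient estimate. The server computes every importance-weighted correction, and in expectation it samples as many trajectories as an agent does. This design raises two questions.

The first is whether the sublinear speedup in (1) is inherent. Without faults, linear speedup is possible when the agents compute the corrections themselves [3]. A linear speedup has also been stated for ByzPG [2], which keeps the corrections at the server. Existing lower bounds [4, 5] cannot decide the matter, because they treat one kind of feedback at a time. Here two kinds of feedback, with separate budgets, refer to the same objective.

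The second question concerns the faults. Fan et al. call their Byzantine term unavoidable but give no lower bound. The Byzantine lower bounds of [6–8] concern convex problems, mean estimation, or methods confined to a robust aggregator. They do not cover a server that can check reports against its own samples.

**Contributions.** We answer both questions for three models of the server (Section 3), with matching lower and upper bounds (Section 4).

- (a) In the model of FedPG-BR, (1) improves to $(K^{-1/2}+\alpha)\epsilon^{-3/2}$ and no further.
- (b) For a server that replays its trajectories, in low dimension, the factor $K^{-2/3}+\alpha^{4/3}$ in (1) is optimal wherever federation helps. The correct power of $1/\epsilon$ is then $4/3$.
- (c) Even a server with unlimited computation gains only a factor of about $\sqrt K$ from $K$ agents in low dimension.

These statements ignore logarithms and assume $1/K+\alpha^2\ge\epsilon$. Beyond that point further agents do not help.

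## 2 Background

**Policy gradient.** Consider an MDP with horizon $H$ and rewards in $[0,1]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a law $p(\cdot|\theta)$ on trajectories. Let $\mathcal R(\tau)$ be the discounted return, and put

$$J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\mathcal R(\tau),\qquad g(\tau|\theta)=\mathcal R(\tau)\nabla\log p(\tau|\theta),\qquad \omega(\tau|\theta,\theta')=\frac{p(\tau|\theta')}{p(\tau|\theta)}.$$

Recursive variance reduction [13, 14] finds an $\epsilon$-stationary point with $O(\epsilon^{-3/2})$ trajectories.

**Lower bounds for stationary points** usually hide a chain of directions that must be discovered in order [9]. Arjevani et al. [4] prove $\Omega(\epsilon^{-2})$ for gradients of bounded variance and $\Omega(\epsilon^{-3/2})$ for mean-square smooth gradients. Paczolay et al. [5] transfer these bounds to one-policy and two-policy feedback, in a black-box model more general than an MDP. In both works the stronger bound is for the larger class of problems. For exact gradients, the $\Omega(\epsilon^{-1})$ bound is now known in fixed dimension [10, 11]. Our hard function is nested, like that of [11], and periodic, like that of [12]. Its additional feature is a decomposition into local terms that can be hidden in the samples of an MDP.

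**Data at the server** has been used as a preconditioner or control variate in [15, 16]. Our algorithm combines this idea with [13] and with the grid warm start of Vavasis [17]. Its ingredients are standard, and its purpose is to show that the lower bounds are tight.

**Fault tolerance.** We use the distance-based filter of [7, 19]. Our attack uses the classical contamination argument behind the mean-estimation lower bound of [8].

## 3 Federated policy gradient with a sampling server

### 3.1 Problem statement

In round $t$ the server broadcasts a parameter $\theta$ and a batch size $B_t\ge1$. Each good agent draws $B_t$ fresh trajectories from $p(\cdot|\theta)$ and returns the mean of $g(\tau|\theta)$. Before these draws, an adversary who knows the MDP and the past execution selects at most $\alpha K$ agents, with $\alpha<1/2$. Their replies are arbitrary. As in [1], the selected set may change between rounds.

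The server may sample its own trajectories at any time, and finally outputs $\hat\theta$. We write $N$ for the budget on $\sum_tB_t$ and $S$ for the budget on the server's trajectories. The *sample complexity* is $\max\{N,S\}$.

**Definition 1 (Server access).** An *evaluation* of $\tau\sim p(\cdot|\theta)$ at $\theta'$ returns $\mathcal R(\tau)$, $g(\tau|\theta)$, $g(\tau|\theta')$ and $\omega(\tau|\theta,\theta')$.

- (i) A *single-use* server sees one evaluation of each of its trajectories, with $\theta'$ chosen before the draw.
- (ii) A *replay* server sees at most $E$ adaptively chosen evaluations of its stored trajectories.
- (iii) An *unrestricted* server sees its trajectories in full and knows the policy class.

FedPG-BR and ByzPG have single-use servers. Our lower bounds allow any randomized protocol. They remain valid if the server tracks identities and sends different parameters to different agents, and if the agents return every pair $(\mathcal R(\tau),g(\tau|\theta))$.

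**Notations.** Throughout, $\kappa=1/K+\alpha^2+\epsilon$. Norms are Euclidean or spectral. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(Kd/\epsilon)$ and the dependence on $H$ and on the constants of Assumption 2.

### 3.2 Technical challenges

*Two kinds of feedback:* an agent's trajectory must be much less informative than the server's, although both come from the same MDP. We add slowly varying noise, which nearly cancels between nearby policies. Its total variance is bounded, so it covers every direction only in low dimension. We therefore build the hard function as a binary counter, whose logarithmically many registers force polynomially many steps.

*Bounded returns:* a confining quadratic is unavailable, and minima and saddles count as solutions. We plant the counter at every critical point of a periodic function.

*Visible states:* an unrestricted server can inspect a sample at all parameters simultaneously. We give random signs to the true terms of the counter and to all their possible decoys. A second-moment argument, like those for a path planted in a tree [18], shows that the true terms stay hidden.

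### 3.3 Algorithm description

An *$r$-center* of a list of vectors is an entry within $2r$ of more than half of the entries. If none exists, any entry is used. Let $\eta$ be a step size and $\mathcal Z$ a finite ball in a fine lattice. Appendix C specifies all parameters.

**Algorithm 1** (epoch length $q$)

1. Set $\theta_0=0$. An unrestricted server instead lets $\theta_0$ maximize an estimate of $J(\theta)-\sqrt\epsilon\|\theta\|/16$ over $\mathcal Z$.
2. For $t=0,1,\dots$:
   - If $q$ divides $t$, query the agents at $\theta_t$. Let $\mu_t$ be the mean of the replies within $4r$ of an $r$-center.
   - Otherwise set $\mu_t=\mu_{t-1}+\Delta_t$, where $\Delta_t$ is the server's estimate of $\nabla J(\theta_t)-\nabla J(\theta_{t-1})$.
   - If $\|\mu_t\|\le\sqrt\epsilon/2$, output $\theta_t$.
   - Let $\theta_{t+1}$ be a lattice point nearest to $\theta_t+\eta\mu_t/\|\mu_t\|$.

A single-use server computes each $\Delta_t$ from fresh trajectories. The other two servers compute all their estimates from one batch drawn at $\theta=0$.

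## 4 Theoretical results

We work under the assumptions of [1].

**Assumption 2 (On the policies and estimators).** The log-policy is twice continuously differentiable, and for all $\theta,\theta',s,a,\tau$,

$$\|\nabla\log\pi_\theta(a|s)\|\le G,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le M,$$
$$\|g(\tau|\theta)-\nabla J(\theta)\|\le\sigma,\qquad \operatorname{Var}_{\tau\sim p(\cdot|\theta)}\omega(\tau|\theta,\theta')\le W.$$

**Theorem 3 (Lower bounds).** There is a universal constant $C_0$ with the following property. Let $0<\epsilon\le1/2$ and $S,E\ge1$, taking $E=1$ unless the server replays. Put $\lambda=\lceil100\log(2KE/\epsilon)\rceil$ and $P=\lambda^{C_0}$, and let $d\ge600\lambda^2$. Consider a protocol with

- (i) a single-use server, $S\le\dfrac1{P\epsilon^{3/2}}$ and $N\le\dfrac{\kappa}{P\epsilon^2}\min\Big\{1,\dfrac1{\epsilon S}\Big\}$; or
- (ii) a replay server, $S\le\dfrac1{P\epsilon}$ and $N\le\dfrac{\kappa}{P\epsilon^2\sqrt S}$; or
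- (iii) an unrestricted server, $S\le\dfrac1{P\epsilon}$ and $N\le\dfrac{\kappa}{P\epsilon^2S}$.

Then there are an MDP and an adversary for which $\|\nabla J(\hat\theta)\|^2>4\epsilon$ with probability at least $0.9$. The MDP has $H=1$ and two actions, and Assumption 2 holds with $G=M=\sigma=W=1$. The policy class depends only on the case and the numerical parameters above.

The theorem also applies to budgets that hold in expectation. Stopping a protocol at ten times its expected budgets changes its output with probability at most $0.3$, so $\mathbb E\|\nabla J(\hat\theta)\|^2>\epsilon$ still follows.

**Theorem 4 (Upper bounds).** Under Assumption 2, for every integer $q\ge1$, Algorithm 1 achieves $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with

- (i) a single-use server, $S=\tilde O(q/\epsilon)$ and $N=\tilde O\big(\kappa/\epsilon+\kappa/(q\epsilon^2)\big)$, where $S=0$ if $q=1$;
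- (ii) a replay server, $S=\tilde O(dq^2)$, $E=O(S/\epsilon)$ and the same $N$;
- (iii) an unrestricted server, $S=\tilde O(dq^2)$ and $N=\tilde O\big(\kappa/\epsilon+\kappa/(q^2\epsilon^2)\big)$.

A replay server with $S=\tilde O(d/\epsilon)$ and $E=O(S/\epsilon)$ needs no agents.

Eliminating $q$ gives the three curves of Theorem 3, up to logarithms and the factor $d$. Balancing the two budgets gives the following.

**Corollary 5 (Optimal sample complexity).** Allow the replay server $E=(K/\epsilon)^c$ evaluations for a fixed $c\ge3$, and let $d\ge600\lambda^2$. As $\epsilon\to0$, the optimal sample complexity with a single-use server is $\tilde\Theta(\kappa^{1/2}\epsilon^{-3/2})$. If also $d\le\operatorname{polylog}(K/\epsilon)$, it is $\tilde\Theta(\min\{\epsilon^{-1},\kappa^{2/3}\epsilon^{-4/3}\})$ with a replay server and $\tilde\Theta(\kappa^{1/2}\epsilon^{-1})$ with an unrestricted server.

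Table 1: Trajectories per participant when $1/K+\alpha^2\ge\epsilon$. The last two rows assume polylogarithmic $d$.

| SERVER | RESULT | COMPLEXITY |
|---|---|---|
| Single-use | FedPG-BR [1] | $O\big((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3}\big)$ |
| Single-use | Corollary 5 | $\tilde\Theta\big((K^{-1/2}+\alpha)\epsilon^{-3/2}\big)$ |
| Replay | Corollary 5 | $\tilde\Theta\big(\min\{\epsilon^{-1},(K^{-2/3}+\alpha^{4/3})\epsilon^{-4/3}\}\big)$ |
| Unrestricted | Corollary 5 | $\tilde\Theta\big((K^{-1/2}+\alpha)\epsilon^{-1}\big)$ |

Within its own model, (1) can be improved by the factor $(\kappa/\epsilon)^{1/6}$ and, up to logarithms, by no more.

With replay, the optimum is $\epsilon^{1/3}$ times (1) throughout the range $\epsilon\le1/K+\alpha^2\le\sqrt\epsilon$. If $K\le\epsilon^{-1/2}$ or $\alpha\ge\epsilon^{1/4}$, the agents save the server at most a polylogarithmic factor.

For $\alpha=0$, ByzPG has a stated cost of $O(K^{-1}\epsilon^{-3/2})$ trajectories per agent in our notation [2, Corollary 1]. Our instances also satisfy the assumptions of [2], since $|\omega(\tau|\theta,\theta')-1|\le\|\theta-\theta'\|$ on them. By Theorem 3(i), this cost for the agents forces $S=\tilde\Omega(\epsilon^{-3/2})$, which is the cost of learning alone. The stated speedup therefore cannot extend to the server.

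## 5 Conclusion and future work

When agents return only on-policy gradients, the optimal exchange rate between server and agent samples rules out linear speedup in all three settings of Corollary 5. The dependence on a large dimension $d$ is not settled here for replay and unrestricted servers. Our attack also moves the faults between rounds, as [1] permits. A fixed set of faulty agents may allow smaller $\alpha$-terms, although the $K$-terms hold without any faults.

## A The hard instances

Here $C$ denotes universal constants and $\operatorname{poly}(\lambda)$ means $\lambda^{O(1)}$. Let $m=300\lambda$. Fix a set $\mathcal C$ of $\lceil e^\lambda\rceil$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/8$. Normalized random sign vectors provide one, since each pair fails with probability at most $e^{-m/128}$.

Let $1\le n\le\lambda$ and $T=2^n-1$. An instance is determined by *secrets* $v_1,\dots,v_T\in\mathcal C$.

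### A.1 A hidden counter

For $v\in\mathcal C$ and $y\in\mathbb R^m$, put $\varrho_v(y)=4\langle v,y\rangle-3\|y\|$. Then $\varrho_v(y)\le\|y\|$. The cones $\{\varrho_v>0\}$ are disjoint, because $\|v+v'\|\le3/2$ for distinct $v,v'\in\mathcal C$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. For $1\le i\le n$ define

$$r_i=14\cdot2^{i/2},\qquad A_0=84,\qquad A_i=2A_{i-1}+36r_i^2,$$

$$\Gamma_{i,\perp}(y)=1-\chi(\|y\|/r_i-1),\qquad\Gamma_{i,v}(y)=\chi(\varrho_v(y)/r_i-3),$$

$$h_i(u)=A_{i-1}\chi(u/r_i-1)+\int_0^u2t\,\chi(t-1)\chi(6-t/r_i)\,dt,\qquad\phi(u)=3-3\chi\Big(\frac{u-2}{12}\Big).$$

For each $i$, the *gates* $\Gamma_{i,\cdot}$ have disjoint supports. The function $h_i$ is nondecreasing, vanishes for $u\le1$, and is at most $A_{i-1}+36r_i^2$. Also $\phi=3$ on $[0,2]$, $\phi=0$ beyond $14$, and $|\phi'|\le1/2$.

The recursion gives $A_i\le Cnr_i^2$. Hence $|h_i''|\le Cn$, and $h_i'(u)\le Cn\min\{u,r_i\}$ for $u\ge0$. On its cone, $\|\nabla\varrho_v\|\le7$ and $\|\nabla^2\varrho_v\|\le3/\varrho_v$. Therefore

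$$\|\nabla^k\Gamma_{i,\cdot}\|\le Cr_i^{-k},\qquad\|\nabla^k(h_i\circ\varrho_v)\|\le Cnr_i^{2-k}\qquad(k=0,1,2).\tag{2}$$

Split $x\in\mathbb R^{nm}$ into *registers* $x_1,\dots,x_n\in\mathbb R^m$. For a word $w=(w_n,\dots,w_{i+1})$ over $\mathcal C\cup\{\perp\}$, let $\Pi_w(x)=\prod_{l>i}\Gamma_{l,w_l}(x_l)$.

Take a complete binary tree of height $n$, and number its internal nodes $1,\dots,T$ in left-to-right (in-order) order. Let $i_j$ be the height of node $j$. Label its left edge $\perp$ and its right edge $v_j$. Let $w(j)$ be the word on the path from the root to node $j$. Let $w^-(j)$ be the word on the path to the rightmost leaf of the left subtree of $j$. Define $F(x)=\Psi(x)-\frac12\|x\|^2$, where

$$\Psi(x)=\sum_{j=1}^T\Big[\underbrace{\Pi_{w(j)}(x)\,h_{i_j}\big(\varrho_{v_j}(x_{i_j})\big)}_{\text{ramp }j}+\underbrace{\Pi_{w^-(j)}(x)\big(42+\phi(\|x_{i_j}\|)\langle v_j,x_{i_j}\rangle\big)}_{\text{leaf term }j}\Big].$$

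Ramp $j$ is located at node $j$, and leaf term $j$ at the leaf $w^-(j)$. We call the part of leaf term $j$ that contains $v_j$ *tilt $j$*. We say that $x$ *hits* $j$ if $\varrho_{v_j}(x_{i_j})>0$.

**Lemma 6 (The counter must finish).** There is a universal $c_1\in(0,1)$ such that, with $\delta=c_1/\lambda$, every $x$ with $\|\nabla F(x)\|\le\delta$ hits $T$.

*Proof.* Consider the terms located in a subtree of height $i$, with the gates above that subtree removed. Their sum lies in $[0,A_i]$. This follows by induction, since a leaf term lies in $[0,84]$ and at most one child of a node has a nonzero gate.

We walk down from the root, maintaining that every gate on the path equals $1$ at $x$. Suppose we are at node $j$, and write $i=i_j$ and $v=v_j$. All branches that left the path earlier have a zero gate. As a function of $y=x_i$ alone, $F$ is thus a constant plus

$$F_j(y)=-\tfrac12\|y\|^2+h_i(\varrho_v(y))+V_0\Gamma_{i,\perp}(y)+V_1\Gamma_{i,v}(y)+D\phi(\|y\|)\langle v,y\rangle.$$

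Here $V_0,V_1\in[0,A_{i-1}]$, and $D\in[0,1]$ is the product of the gates of $w^-(j)$ in registers below $i$. We used that $\Gamma_{i,\perp}=1$ wherever $\phi(\|y\|)\ne0$. By (2), $\|\nabla^2F_j\|\le Cn$.

For $y\ne0$, put $\Xi=h_i'(\varrho_v(y))+V_1\chi'(\varrho_v(y)/r_i-3)/r_i\ge0$. Then $\nabla F_j(y)=\mu v-\nu y$, where $\mu=4\Xi+D\phi(\|y\|)\ge0$ and

$$\nu=1+\frac{3\Xi}{\|y\|}+\frac{V_0\chi'(\|y\|/r_i-1)}{r_i\|y\|}-D\phi'(\|y\|)\frac{\langle v,y\rangle}{\|y\|}\ge\frac12.$$

So $\|x_i-uv\|\le2\delta$ for some $u\ge0$, and this is also true if $x_i=0$. For small $c_1$ we obtain $\|\nabla F_j(uv)\|\le(1+2Cn)\delta<1$.

On the ray through $v$ we have $\varrho_v(uv)=u$. Since $V_0\le A_{i-1}$ and $V_1\ge0$,

$$\frac{d}{du}F_j(uv)\ge-u+2u\,\chi(u-1)\chi(6-u/r_i)+D\big(\phi(u)+u\phi'(u)\big).$$

The right side is at least $u/2\ge1$ on $[2,5r_i]$. If $D=1$, it is also at least $3-u\ge1$ on $[0,2]$. Two cases remain.

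- If $u>5r_i$, then $\varrho_v(x_i)\ge u-14\delta\ge4r_i$. So $\Gamma_{i,v}(x_i)=1$, and we go right.
- If $u<2$ and $D<1$, then $\|x_i\|\le4$. So $\Gamma_{i,\perp}(x_i)=1$, and we go left.

The walk reaches a leaf with all gates equal to $1$. If its last left turn were at node $j$, that leaf would be $w^-(j)$. This gives $D=1$ at node $j$, a contradiction. Thus the walk always goes right, and its last gate shows that $x$ hits $T$. ∎

### A.2 A dictionary and its periodic extension

The following *atoms* form a finite dictionary that does not depend on the secrets.

- For each $i$, each word $w$ of length $n-i$ and each $v\in\mathcal C$, include the ramp atom $\Pi_w\,h_i(\varrho_v(x_i))$.
- For each word $w$ of length $n$ containing $\perp$, let $i$ be the least index with $w_i=\perp$. Include the atom $42\Pi_w$ and the $m$ *tilt atoms* $\Pi_w\,\phi(\|x_i\|)x_{i,k}$, $1\le k\le m$.

Distinct nodes have distinct words, so $\Psi=\sum_\psi c_\psi\psi$ with $|c_\psi|\le1$. The coefficients of tilt $j$ form the unit vector $v_j$. By the disjointness of gates and cones, each point lies in the supports of at most $n+m+1$ atoms. By (2) and $\sum_{l>i}r_l^{-1}\le C/r_i$, for $k\le2$,

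$$\|\nabla^k\psi\|\le Cnr_n^{2-k}\ \text{ for ramp atoms},\qquad\|\nabla^k\psi\|\le C\ \text{ for the other atoms}.\tag{3}$$

We may take $d=2nm\le600\lambda^2$, since the policy can ignore surplus coordinates. Fix a smooth $\varpi$ with $\varpi(u+4)=-\varpi(u)$, $\varpi'(u)=-u$ on $[-1,1]$, and $\varpi'\le-1$ on $[1,3]$. By (3), we can choose $R=C\lambda^2r_n$ so that $\sup\|\nabla\Psi\|+4\sup|\Psi|/R\le R/4$ for all secrets. Let

$$U(z)=R^2\sum_{k=1}^d\varpi(z_k/R).$$

For each $z^0\in4R\mathbb Z^d$, fix $nm$ coordinates on which $(-1)^{z^0_k/(4R)}$ has a common value $\varsigma$. Given $z$, let $z^0$ be the nearest lattice point, with a fixed rule for ties. Let $x(z)$ consist of the selected coordinates of $z-z^0$. Define

$$\tilde\psi(z)=\varsigma\,\chi(2-2\|z-z^0\|/R)\,\psi(x(z)),\qquad\tilde F=U+\sum_\psi c_\psi\tilde\psi.$$

The extended atoms are smooth. They obey (3) and the same bound on overlaps.

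**Lemma 7 (No other stationary points).** If $\|\nabla\tilde F(z)\|\le\delta$, then $x(z)$ hits $T$.

*Proof.* We have $\|\nabla U(z)\|\ge\min\{R,\|z-z^0\|\}$. If $\|z-z^0\|\ge R/2$, then $\|\nabla\tilde F(z)\|\ge R/2-R/4>\delta$. Otherwise the selected coordinates of $\nabla\tilde F(z)$ equal $\varsigma\nabla F(x(z))$, and Lemma 6 applies. ∎

### A.3 The MDP

Let $0<\beta\le1/m$ and $0<\ell\le1$. We declare some atoms *random*, in one of two ways:

$$\text{the tilt atoms are random and }\beta\ell^2T\le1,\qquad\text{or}\qquad\text{all atoms are random and }\ell^2T\le1.\tag{4}$$

The initial state $s=(X,\xi)$ has independent entries. For a random atom, $X_\psi\in\{\pm1\}$ has mean $\beta c_\psi$. For any other atom, $X_\psi=\beta c_\psi$. The entries $\xi_0,\dots,\xi_{2d}$ are standard Laplace variables clipped to $[-\lambda,\lambda]$. Put

$$f_s(\theta)=\ell^2\Big(\beta U+\sum_\psi X_\psi\tilde\psi\Big)(\theta/\ell)+\xi_0+\sum_{k=1}^d(\xi_k\sin\theta_k+\xi_{d+k}\cos\theta_k).$$

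The state space consists of all $s$ with $\|\xi\|_\infty\le\lambda$, $|X_\psi|\le1$ for random atoms, and $|X_\psi|\le\beta$ for the others.

After rescaling, the $k$-th derivatives of $U$ and of a ramp atom are at most $\operatorname{poly}(\lambda)(\ell^2T)^{1-k/2}$. Those of the other atoms are at most $C\ell^{2-k}$. By (4) and the overlap bound, there is $\Lambda=\operatorname{poly}(\lambda)$, depending only on $\lambda$, with $\|\nabla^kf_s\|\le\Lambda/10$ for $k\le2$.

The action is $a\in\{0,1\}$, the reward is $a$, and

$$\pi_\theta(1|s)=\tfrac12+f_s(\theta)/\Lambda.$$

Both action probabilities lie in $[0.4,0.6]$. Hence the score has norm at most $1/4$, its Jacobian has norm at most $5/16$, and $\omega\in[2/3,3/2]$. So Assumption 2 holds with all constants equal to $1$. Only the initial distribution depends on the secrets, and

$$\nabla J(\theta)=\frac{\beta\ell}{\Lambda}\nabla\tilde F(\theta/\ell).\tag{5}$$

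We say that $\theta$ hits $j$ if $x(\theta/\ell)$ does. Let $c^j$ be the coefficient vector of ramps $1,\dots,j-1$ and leaf terms $1,\dots,j$. Let $\bar c^j$ be $c^j$ with tilt $j$ removed. We need two facts.

- **(F1)** The vector $\bar c^j$ depends only on $v_1,\dots,v_{j-1}$. This holds because the word of a node contains only secrets of nodes to its left.
- **(F2)** If $\theta$ hits none of $j,\dots,T$, every atom on which $c$ and $c^j$ differ vanishes near $\theta/\ell$. Indeed, ramp $j'$ is supported on points that hit $j'$. Leaf term $j'+1$ lies in the right subtree of node $j'$, so it is also supported on such points.

## B Proof of Theorem 3

Draw the secrets independently and uniformly from $\mathcal C$. It suffices to bound the success probability on average. Put $Z=2KE/\epsilon$, so that $e^\lambda\ge Z^{100}$.

**Step 1: parameters.** Let $\epsilon_*=4\Lambda^2\epsilon/\delta^2$ and $\ell=\sqrt{\epsilon_*}/\beta$, with the following choices.

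| Case | $\beta$ | Random atoms | $T_*$ |
|---|---|---|---|
| (i) | $\min\{1/m,\ 1/(12\epsilon_*S)\}$ | tilt atoms | $\beta/\epsilon_*$ |
| (ii) | $1/(m\sqrt S)$ | tilt atoms | $\beta/\epsilon_*$ |
| (iii) | $1/(m\sqrt S)$ | all | $\beta^2/\epsilon_*$ |

For large $C_0$, the bounds on $S$ give $\ell\le1$, and hence $1\le T_*\le1/\epsilon$. Let $T$ be the largest number of the form $2^n-1$ that is at most $T_*$. Then $T\ge T_*/3$, $n\le\lambda$, and (4) holds. By (5) and Lemma 7, every $\theta$ with $\|\nabla J(\theta)\|^2\le4\epsilon$ hits $T$.

**Step 2: feedback.** Call $(f_s(\theta),\nabla f_s(\theta))$ the *jet* of $s$ at $\theta$. An agent's pair $(\mathcal R,g)$ can be simulated from one jet. An evaluation can be simulated from the jets at $\theta$ and $\theta'$. We therefore give the protocol these jets. In case (iii), we give the server all its $S$ states at the start. This loses nothing, since the state distribution does not depend on the policy.

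We also remove the clipping from the agents' states, converting out-of-range jets into messages in any fixed way. This changes the execution by at most $KN(2d+1)e^{-\lambda}$ in total variation.

A parameter is *named* when it is sent to an agent or output. In cases (i) and (ii), it is also named when the server uses it in a draw or an evaluation. At most $KN+2S+E+1\le Z^3$ parameters are named.

**Step 3: phases and the adversary.** Let $\zeta=C\lambda^3\sqrt{\epsilon_*}$ be the bound in Lemma 8 (Appendix E). If $\alpha^2K\ge6\lambda$, call the adversary *active* and set $B_*=\alpha^2/(32\lambda\zeta^2)$. Otherwise it corrupts nobody, and we set $B_*=1/(K\zeta^2)$. In both cases

$$\max\{1,B_*\}\ge\frac{\kappa}{\epsilon\operatorname{poly}(\lambda)}.$$

The execution starts in phase $1$. A round is *light* if its batch size, added to those of the earlier light rounds of the phase, is at most $B_*$. Any other round ends the phase, after its parameters are named and before its replies are drawn. In case (i), a phase also ends after the evaluation of its $\lceil\beta^{-2}\rceil$-th server trajectory.

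The rounds end at most $N/\max\{1,B_*\}$ phases. For large $C_0$, the hypothesis on $N$ makes this at most $T/4$. In case (i), the server ends at most $S\beta^2\le T_*/12\le T/4$ more. So the output is named in a phase numbered at most $T$.

Call a hit on $j$ *premature* if its parameter is named in a phase numbered at most $j$. Success requires a premature hit.

An active adversary acts only in light rounds. In phase $j$ it selects each agent independently with probability $\alpha/2$. Let $\mathsf P$ and $\bar{\mathsf P}$ be the laws of a jet at that agent's parameter under the coefficients $c^j$ and $\bar c^j$. A selected agent draws its batch of jets from the law $\mathsf B$ of Lemma 9, and forms its message from them as a good agent would.

If more than $\alpha K$ agents are selected, the adversary does nothing in that round. By the Chernoff bound, this has probability at most $e^{-\alpha K/6}\le e^{-\lambda}$.

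**Step 4: two auxiliary experiments.** Fix $j$. We define two experiments, both stopped at the end of phase $j$.

In $\mathbb Q_j$, good agents draw their jets with coefficients $\bar c^j$. The adversary acts as above before phase $j$ and is absent in phase $j$. In cases (i) and (ii), the server's states have coefficients $\bar c^j$. In case (iii) they have coefficients $c-c^\circ$. Here $c^\circ$ consists of tilt $j$, ramp $j$, and all terms located in the right subtree of node $j$.

The experiment $\mathbb P_j$ differs from $\mathbb Q_j$ in two ways.

- In case (i), the server's states drawn in phase $j$ have coefficients $c^j$. In case (ii), all its states have coefficients $c^j$. In case (iii), they all have coefficients $c$.
- If the adversary is inactive, the agents use $c^j$ in the light rounds of phase $j$.

Before the first premature hit, (F2) shows that the omitted terms affect no jet. In a light round of phase $j$ with an active adversary, Lemma 9 shows that each agent's batch is within $e^{-\lambda}$ of its law under $\bar c^j$. Thus the real execution can be coupled with $\mathbb P_j$ until the first premature hit is named or phase $j$ ends. Including the errors from Steps 2 and 3, the coupling fails with probability at most $KN(2d+3)e^{-\lambda}$.

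Let $\mathcal H_j$ be the event that a parameter named by the end of phase $j$ hits $j$. Considering the first premature hit gives

$$\Pr[\text{success}]\le\sum_{j=1}^T\Big(\mathbb P_j(\mathcal H_j)+KN(2d+3)e^{-\lambda}\Big).\tag{6}$$

By (F1) and the definition of $c^\circ$, the execution under $\mathbb Q_j$ is independent of $v_j$. The cones are disjoint, so a fixed parameter hits $j$ for at most one value of $v_j$. Hence $\mathbb Q_j(\mathcal H_j)\le Z^3e^{-\lambda}$.

**Step 5: change of measure.** Condition on all secrets outside the right subtree of node $j$, including $v_j$, and integrate out the others. Let $\mathcal L$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb Q_j$ for the server's states together with the execution. We claim that $\mathbb E_{\mathbb Q_j}\mathcal L^2\le2e^5$.

Each modified agent jet contributes a factor with conditional second moment at most $1+\zeta^2$, by Lemma 8. Such jets occur only for an inactive adversary, and then there are at most $KB_*=\zeta^{-2}$ of them.

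In cases (i) and (ii), each modified server state contributes $\prod_k(1+\beta^2v_{j,k}^2)\le e^{\beta^2}$. There are at most $2\beta^{-2}$ such states. The squared running likelihood ratio, divided by the running product of these bounds, is a supermartingale. So $\mathbb E\mathcal L^2\le e^3$ in these two cases.

In case (iii), the server's states are drawn first. Every atom that can occur in $c^\circ$ has an unbiased sign under $\mathbb Q_j$. The likelihood ratio of the states is therefore

$$\mathbb E_{c^\circ}\prod_{\text{states}}\ \prod_\psi(1+\beta c^\circ_\psi X_\psi).$$

Let $c^\bullet$ be an independent copy of $c^\circ$, obtained by redrawing the secrets of the right subtree. The second moment of this ratio is

$$\mathbb E\prod_\psi(1+\beta^2c^\circ_\psi c^\bullet_\psi)^S\le\mathbb E\exp\big(S\beta^2\langle c^\circ,c^\bullet\rangle\big),\qquad\text{where }S\beta^2\le1.$$

Tilt $j$ and ramp $j$ together contribute $2$ to the inner product. In the right subtree, a leaf contributes at most $2$ if its word agrees in both copies. An internal node contributes $1$ if both its word and its secret agree. Nothing else contributes.

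Let $\Theta_i$ be the exponential moment of this count in a subtree of height $i$ whose root has the same word in both copies. The word of the left child always agrees. The secret agrees with probability $1/|\mathcal C|$, and only then does the word of the right child agree. By independence,

$$\Theta_0\le e^2,\qquad\Theta_i\le\Theta_{i-1}\big(1+e\,\Theta_{i-1}/|\mathcal C|\big).$$

Since $|\mathcal C|\ge100n$, induction gives $\Theta_i\le e^2(1+2e^3/|\mathcal C|)^i\le2e^2$. So the states contribute at most $2e^4$, and the agents at most $e$. This proves the claim.

By the Cauchy–Schwarz inequality, $\mathbb P_j(\mathcal H_j)\le(2e^5Z^3e^{-\lambda})^{1/2}$. We have $T\le Z$, $KN\le Z^3$, $2d+3\le e^{\lambda/2}$, $e^\lambda\ge Z^{100}$ and $Z\ge4$. The right side of (6) is therefore less than $0.1$. ∎

## C Proof of Theorem 4

Assume without loss of generality that $G\ge1$ and $\epsilon\le1/2$. Put $L=H(H^2G^2+HM)$ and

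$$\Phi_\theta(\tau,\theta')=\omega(\tau|\theta,\theta')\,g(\tau|\theta').$$

For $\tau\sim p(\cdot|\theta)$, this vector has mean $\nabla J(\theta')$. Its Jacobian in $\theta'$ has norm at most $L\,\omega(\tau|\theta,\theta')$. In particular $J$ is $L$-smooth. It is also $L$-Lipschitz, since $\|g\|\le H^2G$.

**Progress.** Let $\eta=\sqrt\epsilon/(4L)$. Take a cubic lattice of covering radius $\eta\sqrt\epsilon/(16L)$, and let $\mathcal Z$ consist of its points of norm at most $16(H+2)/\sqrt\epsilon$. Then $\log|\mathcal Z|=\tilde O(d)$.

Suppose that every estimate satisfies $\|\mu_t-\nabla J(\theta_t)\|\le\sqrt\epsilon/8$. In case (iii), suppose also that $J$ is estimated within $1/q$ on $\mathcal Z$. An output then has $\|\nabla J\|^2\le\epsilon/2$. Each step has length at most $2\eta$ and increases $J$ by at least

$$\tfrac38\eta\sqrt\epsilon-\tfrac12L\eta^2-\tfrac1{16}\eta\sqrt\epsilon=\tfrac3{16}\eta\sqrt\epsilon.$$

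So each step increases $\bar J(\theta)=J(\theta)-\sqrt\epsilon\|\theta\|/16$ by at least $\epsilon/(64L)$.

In cases (i) and (ii), $\bar J(\theta_0)\ge0$. In case (iii), $\bar J(\theta_0)\ge\max_{\mathcal Z}\bar J-2/q\ge-2$. Every lattice point with $\bar J\ge-2$ belongs to $\mathcal Z$, so the iterates stay in $\mathcal Z$. The number of steps is thus at most $I=64LH/\epsilon$ in cases (i) and (ii), and at most $I=128L/(q\epsilon)$ in case (iii).

We stop the algorithm if it would exceed $I$ steps or leave $\mathcal Z$. It then uses at most $1+I/q$ rounds. It remains to obtain the assumed accuracy with failure probability at most $\epsilon/(2L^2)$, so that failures add at most $\epsilon/2$ to the expectation. The union bounds over steps and agents below cost only logarithmic factors.

**The agents.** Use batch size $B$ and radius $r=\tilde O(\sigma/\sqrt B)$. By Lemma 10, every good reply is within $r$ of the gradient, and the mean of the good replies is within $r\sqrt{2/K}$.

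An $r$-center therefore exists, and every $r$-center is within $3r$ of the gradient. All good replies are retained, and every retained reply is within $7r$ of the gradient. The error is at most $r(\sqrt{2/K}+14\alpha)$. This is at most $\sqrt\epsilon/16$ for a suitable integer $B=\tilde O(\kappa/\epsilon)$.

**Single-use server.** Let $\Delta_t$ be the mean of $\Phi_{\theta_t}(\tau,\theta_t)-\Phi_{\theta_t}(\tau,\theta_{t-1})$ over $b$ fresh trajectories from $\theta_t$. Along the step, $\omega\le e^{2HG\eta}\le3$. Each centered term thus has norm at most $12L\eta=3\sqrt\epsilon$.

By Lemma 10, the error accumulated within an epoch is $\tilde O(\sqrt{\epsilon q/b})$. It is at most $\sqrt\epsilon/16$ for a suitable $b=\tilde O(q)$. Hence $S=\tilde O(q/\epsilon)$, and no draws occur if $q=1$.

**Replay and unrestricted servers.** Draw $S$ trajectories at $0$. Integrating the Jacobian bound and applying Minkowski's inequality gives

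$$\mathbb E\|\Phi_0(\tau,\theta)-\Phi_0(\tau,\theta')\|^2\le L^2(1+W)\|\theta-\theta'\|^2.$$

Also, $\mathcal R(\tau)\omega(\tau|0,\theta)$ has mean $J(\theta)$ and second moment at most $H^2(1+W)$.

Apply Lemma 11 with $\tilde O(d)$ groups, and take a union bound over all pairs in $\mathcal Z$. For a suitable $S=\tilde O(dq^2)$, every $\Delta_t$ has error at most $\sqrt\epsilon/(16q)$, and every value estimate has error at most $1/q$. The bounds are uniform, so they apply to adaptively chosen iterates. In case (ii), only the iterates are evaluated, which gives $E=O(S/\epsilon)$.

Finally, $\mathbb E\|\Phi_0(\tau,\theta)\|^2\le L^2(1+W)$. With $S=\tilde O(d/\epsilon)$, the same lemma estimates $\nabla J$ within $\sqrt\epsilon/8$ throughout $\mathcal Z$. The server can then compute each $\mu_t$ without the agents. ∎

## D Proof of Corollary 5

For the lower bounds, set $N=S$ in Theorem 3 and use $\epsilon\le\kappa\le2$. In case (i), this range gives $\kappa\epsilon^{-2}\ge\kappa^{1/2}\epsilon^{-3/2}$.

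For the upper bounds, apply Theorem 4 with $q=\lceil(\kappa/\epsilon)^{1/2}\rceil$, $q=\lceil(\kappa/\epsilon^2)^{1/3}\rceil$ and $q=\lceil(\kappa/\epsilon^2)^{1/4}\rceil$, respectively. In case (ii), let the server work alone when $\kappa>\sqrt\epsilon$. ∎

## E Useful technical lemmas

**Lemma 8 (Information in one jet).** Let $\mathsf P$ and $\bar{\mathsf P}$ be the laws of the unclipped jet at any fixed $\theta$ under $c^j$ and $\bar c^j$. Then $|d\mathsf P/d\bar{\mathsf P}-1|\le\zeta:=C\lambda^3\beta\ell$.

*Proof.* Adding the function $\theta'\mapsto y_0+\sum_ky_k\sin(\theta'_k-\theta_k)$ to $f_s$ shifts the jet by $y=(y_0,\dots,y_d)$. It corresponds to shifting $\xi$ by at most $2\|y\|_1$ in the $\ell_1$-norm. Because $\xi$ is Laplace, a shift by $y$ changes the density of the jet by a factor of at most $e^{2\|y\|_1}$.

Let $Y\in\{\pm1\}^m$ list the signs of the atoms of tilt $j$, and let $\mathsf P_Y$ be the law of the jet given $Y$. By (3), changing $Y$ shifts the jet by at most $Cm\sqrt d\,\ell$ in the $\ell_1$-norm. So any two of the laws $\mathsf P_Y$ have density ratio at most $e^\vartheta$, where $\vartheta=Cm\sqrt d\,\ell$.

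Take $Y$ uniform, so that $\bar{\mathsf P}=\mathbb E_Y\mathsf P_Y$. Put $\rho_Y=d\mathsf P_Y/d\bar{\mathsf P}$ and $a_Y=\prod_k(1+\beta v_{j,k}Y_k)$. Both have mean $1$ over $Y$, and therefore

$$\frac{d\mathsf P}{d\bar{\mathsf P}}-1=\mathbb E_Y\big[(a_Y-1)(\rho_Y-1)\big].$$

Now $|a_Y-1|\le e^{\beta\sqrt m}-1\le2\beta\sqrt m$. Since $\rho_Y\ge e^{-\vartheta}$, we also have $\mathbb E_Y|\rho_Y-1|=2\mathbb E_Y(1-\rho_Y)_+\le2\vartheta$. The product of these bounds is at most $C\lambda^3\beta\ell$. ∎

**Lemma 9 (Masking a batch).** Suppose $\alpha>0$, $|d\mathsf P/d\bar{\mathsf P}-1|\le\zeta$ and $B\le\alpha^2/(32\lambda\zeta^2)$. There is a law $\mathsf B$ such that $(1-\frac\alpha2)\mathsf P^{\otimes B}+\frac\alpha2\mathsf B$ is within $e^{-\lambda}$ of $\bar{\mathsf P}^{\otimes B}$ in total variation.

*Proof.* Let $\rho=d\mathsf P/d\bar{\mathsf P}$. We have $\log\rho\le\rho-1$ and $\mathbb E_{\mathsf P}(\rho-1)=\mathbb E_{\bar{\mathsf P}}(\rho-1)^2\le\zeta^2$. By Hoeffding's inequality, with probability at least $1-e^{-\lambda}$ under $\mathsf P^{\otimes B}$, the log-likelihood ratio of the batch is at most $B\zeta^2+\zeta\sqrt{2B\lambda}\le\alpha/2$.

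Since $(1-\frac\alpha2)e^{\alpha/2}\le1$, the negative part of the signed measure $\bar{\mathsf P}^{\otimes B}-(1-\frac\alpha2)\mathsf P^{\otimes B}$ has mass at most $e^{-\lambda}$. Its positive part has mass at least $\alpha/2$. Let $\mathsf B$ be the normalized positive part. The mixture then exceeds $\bar{\mathsf P}^{\otimes B}$ only by the negative part. ∎

**Lemma 10 (Pinelis [20]).** Let $Y_1,\dots,Y_k\in\mathbb R^d$ be martingale differences with $\|Y_i\|\le b$. For $p\in(0,1)$, we have $\|\sum_iY_i\|\le b\sqrt{2k\log(2/p)}$ with probability at least $1-p$.

**Lemma 11 (Median of means, standard).** Split $S$ i.i.d. vectors with mean $\mu$ and second moment at most $b^2$ into $k$ equal groups. Let $r=2b\sqrt{k/S}$. With probability at least $1-e^{-k/8}$, the group means have an $r$-center, and every $r$-center is within $3r$ of $\mu$.

*Proof.* By Chebyshev's inequality, each group mean is within $r$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $r$ of $\mu$ with the stated probability. Each of these is then an $r$-center, and every $r$-center is within $2r$ of one of them. ∎
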